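# Causal inference based on sufficient dimension reduction when confounders are missing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard framework for estimating the average treatment effect by sufficient dimension reduction assumes normal covariates, multiple-index models with unknown links for the propensity score and outcome regression, and no missing confounders. We ask what can be learned when the last assumption is dropped. If the observed parts of the treatment and outcome indices are linearly independent, the effect remains identified, whatever the number and strength of the missing confounders. The only exceptions are propensity scores that satisfy the functional equation of a Jacobi theta function, and for these identification can indeed fail. We estimate the effect by smoothing the observed covariates with a kernel whose correlation cancels the hidden confounding. In an explicit range of confounding strength, the estimator is root-$n$ consistent and asymptotically normal, with no smoothness of the links and with sparsity nearly linear in $n$. A polynomial rate holds at every strength, but the root-$n$ rate cannot hold uniformly when confounding is strong.

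*MSC 2020 subject classifications:* Primary 62D20; secondary 62G08, 62G20.

*Keywords and phrases:* Average treatment effect, identification, multiple-index model, theta function, unmeasured confounding.

## 1. Introduction

Most analyses of observational data assume that treatment is ignorable given the recorded covariates (Rosenbaum and Rubin, 1983). To make this credible, Ma et al. (2019) admit a large number of normal covariates. They model the propensity score (PS) and the outcome regression (OR) as unknown functions of a few linear indices, and obtain efficient inference for the average treatment effect (ATE). Their model also determines exactly what happens if some covariates go unrecorded: each index acquires a normal error, and the errors are correlated. This raises the question of whether that correlation can be recovered from the data and removed.

The closest identification results concern sample selection. Heckman (1979) used normal errors with a probit PS and a linear OR. Escanciano et al. (2016) and Kim and Lee (2025) dispense with normality and with excluded variables by exploiting a PS that is not a monotone function of one linear index. They identify the outcome coefficients, but not the outcome level, which the ATE requires. With a linear selection index, Honoré and Hu (2020) obtain bounds. The level is usually recovered through a known excluded variable that drives the PS to one (Andrews and Schafgans, 1998). Related in spirit are Schennach and Hu (2013), who identify a measurement error model outside an explicit exceptional family, and Kong et al. (2022), who treat multiple continuous treatments with a normal confounder. Index structure is known to survive normal measurement error (Carroll and Li, 1992; Li and Yin, 2007), but this does not determine the ATE.

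In this article we keep normality and leave both links unknown. The links may have several indices, need not be monotone or continuous, and the PS may stay away from zero and one. Under a rank condition, we show that the ATE is identified unless the PS is of *theta type*, and that this exception is exact.

Our estimator builds on an observation of D'Amour and Franks (2021); see also Clivio et al. (2026). Under ignorability, they note that one may adjust for any linear summary of normal covariates given which the two indices are uncorrelated. We show that discarding information can also create ignorability where it was absent, and that the data reveal what to discard. Errors made in dimension reduction then act only as further missing confounders. For $s$ relevant covariates among $p$, root-$n$ inference therefore needs only $s\log p=o(n)$. The theory of Ma et al. (2019) uses smooth links and $s\log p$ of order about $n^{1/4}$, but it needs no rank condition.

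Section 2 describes the model and Section 3 treats identification. Section 4 constructs the estimator, and Section 5 gives its large-sample properties. Section 6 contains a discussion. All proofs are in the Appendix.

## 2. Sufficient dimension reduction with missing confounders

We write $\|\cdot\|$ for the Euclidean, Frobenius or Hilbert norm, $\phi_M$ for the $N(0,M)$ density, and $M\prec M'$ if $M'-M$ is positive definite. A function is *minimal* if there is no line along which it is almost everywhere (a.e.) translation invariant.

Let $D\in\{0,1\}$ be the treatment and $Y_0,Y_1$ the potential outcomes. We observe independent copies of $(X,D,Y)$, where $X\in\mathbb R^p$ and $Y=Y_D$. The target is $\tau=E(Y_1-Y_0)$. The full covariate vector is $X^*=(X,H)$, where $H$ is unobserved and has unknown dimension. We impose the index model on $X^*$.

**(A1)** $X^*$ is centered normal, and $\Sigma=\operatorname{var}(X)\succ0$.

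**(A2)** $D$ is independent of $(Y_0,Y_1)$ given $X^*$, and
$$\Pr(D=1\mid X^*)=\pi(U),\qquad E(Y_j\mid X^*)=\mu_j(V_j),\quad j=0,1,$$
where $U\in\mathbb R^r$ and $V_j\in\mathbb R^{q_j}$ are linear in $X^*$. The links are Borel measurable and minimal, $0<\pi<1$, and $\mu_j$ grows at most polynomially.

Minimality says that redundant indices have been removed. Confounders measured with normal error of unknown covariance are included, by taking $H$ to be their true values.

Regressing the indices on $X$ gives
$$U=A^\top X+\xi,\qquad V_j=B_j^\top X+\zeta_j,\qquad C_j=\operatorname{cov}(\xi,\zeta_j),$$
with $(\xi,\zeta_0,\zeta_1)$ normal and independent of $X$. The matrices $C_j$ measure the hidden confounding. Put $D_1=D$, $D_0=1-D$, $\pi_1=\pi$ and $\pi_0=1-\pi$. The data determine
$$\begin{aligned}F_j(x)&=E(D_j\mid X=x)=E\,\pi_j(A^\top x+\xi),\\ G_j(x)&=E(D_jY\mid X=x)=E\{\pi_j(A^\top x+\xi)\,\mu_j(B_j^\top x+\zeta_j)\}.\end{aligned}\tag{1}$$
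Ordinary adjustment estimates $E(Y_j)$ by the mean of $G_j/F_j$, which is generally wrong if $C_j\ne0$. In place of $C_j=0$ we assume the following.

**(A3)** The matrix $(A,B_j)$ has full column rank $r+q_j$, for $j=0,1$.

Thus some directions in covariate space move the treatment indices but not the outcome indices. These directions are unknown, and every covariate may enter every index. If $p\ge r+q_j$, the condition holds for almost all coefficients.

## 3. Propensity score, outcome regression, and identification

Let $\mathcal Ff$ be the distributional Fourier transform of $f$. We normalize it by $\langle\mathcal Ff,\psi\rangle=\int f\check\psi$, where $\psi(\alpha)=\int e^{i\alpha^\top u}\check\psi(u)\,du$. A bounded function $f$ on $\mathbb R^r$ is of *theta type* if, for some $(\delta,\ell)\in\mathbb R^{2r}\setminus\{0\}$ and $\kappa\in\mathbb C$,
$$\langle\mathcal Ff,\;e^{\delta^\top\alpha}\psi(\alpha+\ell)\rangle=\kappa\langle\mathcal Ff,\psi\rangle\quad\text{for all }\psi\in C_c^\infty(\mathbb R^r).\tag{2}$$
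This is the weak form of the theta equation $f(u-i\delta)=\kappa e^{-i\ell^\top u}f(u)$.

**(A4)** Neither $\pi$ nor $1-\pi$ is of theta type.

By Lemma 1 in the Appendix, (A4) is a property of the observed PS alone. It can fail only if the PS oscillates indefinitely or degenerates at infinity.

**Proposition 1.** *Let $\pi$ be minimal, and suppose that $\pi(tu)\to\pi_\infty(u)$ for a.e. $u$ as $t\to\infty$. If $\pi_\infty$ is neither a.e. zero nor a.e. one, then (A4) holds.*

This covers every nonconstant monotone single-index link. It also covers logistic or probit functions of any polynomial whose leading form takes both signs.

**Theorem 1.** *(i) Let two models satisfy (A1)–(A3), possibly with different links, numbers of indices and missing covariates. Suppose that they give the same law to $(X,D,Y)$ and that one of them satisfies (A4). Then they have the same functions $E(Y_j\mid X)$, and hence the same ATE. After a linear change of indices, they also have the same $A$, $B_j$ and $C_j$.*

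*(ii) Conversely, let $(X,U,\pi)$ be as in (A1)–(A2), with $\operatorname{rank}(A)=r<p$ and $\operatorname{var}(\xi)\succ0$. If (A4) fails, there are two models satisfying (A1)–(A3), one of which has this $(X,U,\pi)$, with the same observed law and different ATEs.*

**Remark 1.** For an example of (ii), let $X_1,X_2,H$ be independent standard normal, and take
$$U=X_1+H,\quad V_1=X_2+3H,\quad \mu_1=\cos,\quad \pi(u)=\tfrac12\sum_{k\in\mathbb Z}e^{-k^2+iku}\in(0.1,0.9).$$
Completing the square in (1) gives $G_1(x)=e^{-3}F_1(x)\cos(x_2-x_1)$. The data therefore fit an unconfounded single-index model with $E(Y_1)=e^{-4}$, whereas the true value is $e^{-5}$.

**Remark 2.** Assumption (A3) cannot simply be dropped. Every law of the form (1) is reproduced by an unconfounded model whose outcome indices may include $A^\top x$. Part of Theorem 1(i) is that such a model must violate (A3) whenever $C_j\neq0$.

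**Remark 3.** Among the simulation designs of Ma et al. (2019), Models 1 and 2 have a shared index and violate (A3). Model 3 satisfies it even after $X_1$ and $X_2$ are deleted. Its ATE thus remains identified when two of its three confounders are unrecorded.

## 4. Estimation of the average treatment effect

We estimate $\theta=E(Y_j)$ for each arm separately. We suppress $j$, writing $D$ for $D_j$ and $\pi$ for $\pi_j$, and put $d=r+q$.

Let $Z\in\mathbb R^d$ be a linear function of $X$ with variance $S\succ0$. Then $(Z,D,Y)$ again obeys (A1)–(A2), with the rest of $X$ moved into $H$. Denote the corresponding $A,B,C$ by $\mathbf a,\mathbf b,\mathbf c$, and the residuals again by $\xi,\zeta$. For $M\succ0$, define
$$(F_M,G_M)(x)=E\Big\{(D,DY)\,\frac{\phi_M(Z-x)}{\phi_S(Z)}\Big\}.\tag{3}$$
Take an independent $W\sim N(0,M)$, and put $\xi_M=\xi+\mathbf a^\top W$ and $\zeta_M=\zeta+\mathbf b^\top W$. By (1),
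$$F_M(x)=E\,\pi(\mathbf a^\top x+\xi_M),\qquad G_M(x)=E\{\pi(\mathbf a^\top x+\xi_M)\,\mu(\mathbf b^\top x+\zeta_M)\}.\tag{4}$$
Smoothing has changed the hidden covariance from $\mathbf c$ to $\mathbf c+\mathbf a^\top M\mathbf b$. Suppose that $M,P\succ0$ satisfy
$$\mathbf a^\top M\mathbf b=-\mathbf c,\qquad \mathbf b^\top(M+P)\mathbf b=\mathbf b^\top S\mathbf b.\tag{5}$$
The first equation makes $\xi_M$ and $\zeta_M$ independent, and the second restores the law of $V$. Hence
$$\frac{G_M(x)}{F_M(x)}=E\,\mu(\mathbf b^\top x+\zeta_M),\qquad \theta=\int\frac{G_M}{F_M}\,\phi_P.\tag{6}$$
When $P=S-M$, this is the usual adjustment formula for the deliberately degraded covariate $PS^{-1}Z+N(0,M-MS^{-1}M)$, with independent noise.

By the argument behind Theorem 1, a correct $M$ can be recognized from the fact that $G_M/F_M$ depends only on $q$ indices complementary to $\mathbf a$. This leads to three steps, applied to two independent samples of size $n$.

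**Step 1.** Let $\widetilde{\mathbb P}$ denote the mean over the first sample. Following Li (1992) and Ma et al. (2019), we use first and second moments, here computed from both arms together. For a response $R$, put
$$\widetilde Q(\Gamma;R)=\|\widetilde{\mathbb P}R\,\Gamma^\top X\|^2+\|\widetilde{\mathbb P}R(\Gamma^\top XX^\top\Gamma-I)\|^2 .$$
Let $\Gamma_1$ consist of the first $r$ columns of $\Gamma$. Choose $\widehat\Gamma$ to maximize $\widetilde Q(\Gamma_1;D)+\widetilde Q(\Gamma;DY)$ over $p\times d$ matrices with at most $s$ nonzero rows and $\widetilde{\mathbb P}\,\Gamma^\top XX^\top\Gamma=I$. Set $Z=\widehat\Gamma^\top X$.

**Step 2.** Normalize the indices so that $\mathbf a=\binom{I_r}{J}$ and $\mathbf b=\binom{L}{I_q}$, and write $\vartheta=(J,L,\mathbf c)$. Fix $\lambda\ge1$. For a candidate $(\vartheta,S)$, let $(M,P)$ maximize
$$\log\det M+\log\det P+\log\det(\lambda S-M/2-P)\tag{7}$$
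subject to (5), with all three matrices positive definite. For a fixed $\epsilon>0$, let $\Theta$ be the compact set of $\vartheta$ such that

- $\|J\|,\|L\|\le1/\epsilon$ and $|\det(\mathbf a,\mathbf b)|\ge\epsilon$;
- at $S=I$, (5) has a solution for which all three matrices in (7) are $\succeq\epsilon I$.

Let $\mathbb P_n$ be the mean over the second sample, and $\widehat S=\mathbb P_nZZ^\top$. Define $\widehat F,\widehat G$ by (3), with $\mathbb P_n$ for $E$, $\widehat S$ for $S$, and $M=M(\vartheta,\widehat S)$. If $\lambda>1$, set the summands with $\|Z\|^2>(\log n)/4$ to zero. Put
$$\widehat\Psi(\vartheta)=\Big((-J,I_q)\nabla\widehat F,\;\;(I_r,-L)(\widehat F\nabla\widehat G-\widehat G\nabla\widehat F)\Big).\tag{8}$$
Let $\widehat\vartheta$ minimize over $\Theta$ the $L^2$ norm of (8) on the unit ball $\mathbb B\subset\mathbb R^d$.

**Step 3.** With $\eta$ a lower bound for $\pi$, evaluate at $(\widehat\vartheta,\widehat S)$
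$$\widehat\theta=\int\frac{\widehat G}{\max(\widehat F,\eta/2)}\,\phi_P .$$

Finally, $\widehat\tau=\widehat\theta_1-\widehat\theta_0$. If any step is undefined, we set $\widehat\tau=0$. No bandwidth tends to zero.

## 5. Inference for the average treatment effect

We allow $p$ and $s$ to depend on $n$. For each arm, let $Z^0\sim N(0,I_d)$ be a basis of the components of $(A^\top X,B^\top X)$ whose first $r$ entries are a basis of $A^\top X$. For a response $R$, put
$$m_R=E(RZ^0),\qquad K_R=E\{R(Z^0Z^{0\top}-I)\},\qquad \Xi_R=m_Rm_R^\top+K_R^2.$$

**(A5)** (i) The links and the joint law of the indices and their projections on $X$ do not depend on $n$. The numbers $r,q_0,q_1$ are known. Each $(A,B_j)$ has at most $s$ nonzero rows, where $s\le p$ and $s\log(3p/s)=o(n)$.

(ii) For some $\eta>0$, we have $\eta\le\pi\le1-\eta$, $|Y_j|\le1$ and $\operatorname{var}(Y_j\mid X^*)\ge\eta$.

(iii) In each arm, $\Xi_D$ has rank $r$ and $\Xi_D+\Xi_{DY}$ has rank $d$.

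Part (iii) is the usual coverage assumption. By Stein's identity it is automatic for monotone single-index links.

**Theorem 2.** *Under (A1)–(A3) and (A5), $\min_O E(\|Z-OZ^0\|^2\mid\widehat\Gamma)=o_p(1)$. The minimum is over orthogonal matrices that are block diagonal with blocks of sizes $r$ and $q$.*

No rate is needed, and any pilot with this property can replace Step 1. The next condition limits the strength of hidden confounding. It says that (7) is feasible at the truth with $\lambda=1$.

**(A6)** In each arm, with $S^0=\operatorname{var}(A^\top X,B^\top X)$, there are $M,P\succ0$ such that $M/2+P\prec S^0$, $M_{12}=-C$ and $M_{22}+P_{22}=S^0_{22}$.

**Remark 4.** The matrices $C$ allowed by (A6) form an open convex set. This set contains zero: take $M$ to be a small multiple of $I$ and $P=S^0-M$. For single indices, scale $A^\top X$ and $B^\top X$ to have unit variances and correlation $\rho\ge0$. Then (A6) is equivalent to
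$$-\sqrt{1-\rho^2}<\operatorname{cov}(U,V)<1.\tag{9}$$
When $\rho=0$, it suffices that $X$ explain more than half of the variance of each index.

Let $\sigma_n^2$ be the variance, given Step 1, of the influence function $\varphi_1-\varphi_0$ defined in (A.5). Let $\widehat\sigma_n^2$ be its plug-in estimator.

**Theorem 3.** *Assume (A1)–(A6). Take $\lambda=1$ and any sufficiently small fixed $\epsilon$. Then $\sigma_n$ is bounded away from zero and infinity with probability tending to one, $\widehat\sigma_n/\sigma_n\to1$ in probability, and*
$$\sqrt n\,(\widehat\tau-\tau)/\widehat\sigma_n\to N(0,1).$$

**Remark 5.** The interval $\widehat\tau\pm z_{\alpha/2}\widehat\sigma_n/\sqrt n$ therefore has asymptotic coverage $1-\alpha$, whether or not confounders are missing.

We next consider confounding of arbitrary strength.

**Theorem 4.** *(i) Assume (A1)–(A5). Take a sufficiently large fixed $\lambda$ and a sufficiently small fixed $\epsilon$. Then $\widehat\tau-\tau=O_p(n^{-\gamma})$ for some $\gamma>0$.*

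*(ii) Let $X_1,X_2,H$ be independent standard normal, and let it be known that $U=X_1+H$, $V_1=X_2+60H$ and $V_0=X_2$. There is $\gamma'>0$ such that, for all large $n$, every estimator $\widetilde\tau$ based on $n$ observations satisfies*
$$\sup\Pr\big(|\widetilde\tau-\tau|\ge n^{-1/2+\gamma'}\big)\ge0.03 .$$
*The supremum is over models satisfying (A1)–(A4) and (A5)(ii) with $\eta=1/4$.*

## 6. Discussion

In the normal multiple-index model, the assumption of no missing confounders can be exchanged for a rank condition. The exchange has a price. Normality of the missing covariates becomes an identifying assumption, and (A3) cannot be confirmed from the data alone (Remark 2).

We do not claim that $\widehat\tau$ is efficient, and we have not studied its finite-sample behavior. The exact boundary for root-$n$ estimation is also open. In the design of Theorem 4(ii), (A6) holds if the coefficient 60 is replaced by any number in $(-1,1)$, and we have not tried to optimize the value 60.

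## Appendix

### A.1. Two lemmas and the proof of Proposition 1

**Lemma 1.** *(a) Convolution with a centered normal law, possibly singular, preserves minimality, theta type, and their negations. (b) If $f$ is real and minimal and satisfies (2), then $\kappa\ne0$ and $\ell\ne0$.*

*Proof.* (a) Convolution multiplies $\mathcal Ff$ by $w(\alpha)=e^{-\alpha^\top\Omega\alpha/2}$. Invariance along $v$ means $(v^\top\alpha)\mathcal Ff=0$, which is unaffected. Also $w(\alpha)=w(\alpha+\ell)e^{\alpha^\top\Omega\ell+\ell^\top\Omega\ell/2}$. So the convolution satisfies (2) with $(\delta,\ell)$ if and only if $f$ does with $(\delta+\Omega\ell,\ell)$.

(b) The operation on $\psi$ in (2) is a bijection of $C_c^\infty$, so $\kappa\neq0$. If $\ell=0$, then $(e^{\delta^\top\alpha}-\kappa)\mathcal Ff=0$. The support of $\mathcal Ff$ is nonempty and symmetric, so $\kappa=1$. Then $(\delta^\top\alpha)\mathcal Ff=0$, contradicting minimality. ∎

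*Proof of Proposition 1.* Suppose that $\pi$ satisfies (2); the argument for $1-\pi$ is the same. Choose $\chi\in C_c^\infty$ with $\check\chi>0$ a.e., and let $\chi_t(\alpha)=e^{\delta^\top\alpha/t}\chi(\alpha)$. With $\psi(\alpha)=\chi(t\alpha)$, (2) becomes
$$e^{-\delta^\top\ell}\int\pi(tu)\check\chi_t(u)e^{it\ell^\top u}du=\kappa\int\pi(tu)\check\chi(u)\,du .$$
As $t\to\infty$, $\pi(t\,\cdot)\check\chi_t\to\pi_\infty\check\chi$ in $L^1$. Since $\ell\ne0$, the left side tends to zero by the Riemann–Lebesgue lemma. The right side tends to $\kappa\int\pi_\infty\check\chi\neq0$, a contradiction. ∎

A *representation* of a pair $(F,G)$ is an expression of the form (1), valid a.e., with $\pi$ bounded, $\mu$ of polynomial growth, and $(A,B)$ of full column rank. We put $f=E\pi(\cdot+\xi)$ and $g=E\mu(\cdot+\zeta)$.

**Lemma 2.** *Suppose that $(F,G)$ has two representations with the same $A$, the second marked by primes. If $\pi$ is not of theta type, then, as distributions in $x$,*
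$$g(B^\top x)=g'(B'^\top x),\qquad C\,\nabla g(B^\top x)=C'\,\nabla g'(B'^\top x).$$

*Proof.* Clearly $f'=f$, and $f$ is not of theta type by Lemma 1. For $y=(\delta,\ell)\in\mathbb R^{2r}$, let $\Phi_\psi(y)$ be the left side of (2), which is smooth in $y$. Let $\mathcal N=\{\psi\in C_c^\infty:\langle\mathcal Ff,\psi\rangle=0\}$.

*Step 1: the functions $\Phi_\psi$, $\psi\in\mathcal N$, locally generate the coordinates of $y$.* A linear functional that vanishes on $\mathcal N$ is a multiple of $\mathcal Ff$. So any common zero of these functions satisfies (2), and the only common zero is $y=0$.

We claim that their gradients at zero span $\mathbb C^{2r}$. Otherwise there are a complex vector $(\delta,\ell)\ne0$ and a constant $k$ such that
$$\langle\mathcal Ff,\;\delta^\top\alpha\,\psi+\ell^\top\nabla\psi\rangle=k\langle\mathcal Ff,\psi\rangle\quad\text{for all }\psi.\tag{A.1}$$
This says that $\delta^\top\nabla f(u)-(\ell^\top u)f(u)=ikf(u)$. Since $f$ is real, taking real or imaginary parts lets us assume that $(\delta,\ell)$ is real, with a new $k$. The functions $\psi_t(\alpha)=e^{t\delta^\top\alpha}\psi(\alpha+t\ell)$ satisfy
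$$\partial_t\psi_t=\delta^\top\alpha\,\psi_t+\ell^\top\nabla\psi_t-t\,\ell^\top\delta\,\psi_t .$$
By (A.1), $h(t)=\Phi_\psi(t\delta,t\ell)$ solves $\dot h=(k-t\ell^\top\delta)h$. For $\psi\in\mathcal N$ we have $h(0)=0$, and hence $h(1)=0$. This gives a nonzero common zero, a contradiction.

Choose $2r$ of the functions with independent gradients at zero. By Taylor's formula their vector equals $Q(y)y$, with $Q$ smooth and $Q(0)$ invertible. So near zero each coordinate of $y$ is a finite combination of the $\Phi_\psi$, $\psi\in\mathcal N$, with smooth coefficients. The same holds near any other point, because some $\Phi_\psi$ is nonzero there.

*Step 2: comparison of the representations.* Use linear coordinates $(u,z)$ for $x$, where $u=A^\top x$ and the first $q$ entries of $z$ are $B^\top x$. Write $\bar g(z)=g(B^\top x)$ and $K=(C,0)$.

For the second representation, $B'^\top x=E_1u+E_2z$, where $E_2$ has full row rank by the rank condition. With a right inverse $E_2^+$, put
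$$\Lambda^\top=E_2^+E_1,\qquad K'=C'E_2^{+\top},\qquad \bar g'(z)=g'(E_2z).$$
Then $B'^\top x+\zeta'=E_2(z+\Lambda^\top u+E_2^+\zeta')$. Let $\nu=\mathcal F\bar g$ and $\nu'=\mathcal F\bar g'$. Each representation expresses $G$, up to a shear, as a normal convolution of a tensor product. Hence, for every $\Upsilon\in C_c^\infty(\mathbb R^p)$,
$$\langle\mathcal FG,\Upsilon\rangle=\langle\mathcal Ff\otimes\nu,\;e^{-\alpha^\top K\beta}\Upsilon(\alpha,\beta)\rangle=\langle\mathcal Ff\otimes\nu',\;e^{-\alpha^\top K'\beta}\Upsilon(\alpha+\Lambda\beta,\beta)\rangle .$$
Take $\Upsilon=e^{\alpha^\top K\beta}\psi(\alpha)\chi(\beta)$ with $\chi$ arbitrary, and let $\Delta=K-K'$. We obtain
$$\langle\mathcal Ff,\psi\rangle\,\nu=e^{(\Lambda\beta)^\top K\beta}\,\Phi_\psi(\Delta\beta,\Lambda\beta)\,\nu'.\tag{A.2}$$

For $\psi\in\mathcal N$ the left side vanishes. Step 1 then gives $(\Delta\beta)\nu'=0$ and $(\Lambda\beta)\nu'=0$ locally, and hence globally.

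Now choose $\psi$ with $\langle\mathcal Ff,\psi\rangle=1$. By Taylor's formula, the multiplier in (A.2) equals one plus a combination of the entries of $\Delta\beta$ and $\Lambda\beta$ with smooth coefficients. Therefore $\nu=\nu'$.

We have shown that $\bar g=\bar g'$, $\Lambda\nabla\bar g'=0$ and $K\nabla\bar g=K'\nabla\bar g'$. The second identity gives $g'(B'^\top x)=\bar g'(z+\Lambda^\top u)=\bar g'(z)$, and likewise $C'\nabla g'(B'^\top x)=K'\nabla\bar g'(z)$. Both assertions follow. ∎

### A.2. Proof of Theorem 1

(i) The two models have the same $F_j$ and $G_j$ a.e. By Lemma 1, the directions along which $F_1$ is invariant form $\ker A^\top$. So we may take $A'=A$. Lemma 2 shows that $E(Y_j\mid X=x)=g_j(B_j^\top x)$ is common to both models. Its invariant directions form $\ker B_j^\top$, so we may take $B_j'=B_j$ and $g_j'=g_j$. Then $(C_j-C_j')\nabla g_j=0$, and minimality gives $C_j=C_j'$.

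(ii) By symmetry, suppose that $\pi$ is of theta type. Then $f$ satisfies (2), with $\ell\ne0$ and $\kappa\neq0$. Put $\zeta=-\delta^\top\operatorname{var}(\xi)^{-1}\xi$ and $v=\operatorname{var}(\zeta)$. The function $u\mapsto E\{\pi(u+\xi)e^{i\zeta}\}$ has transform $e^{-v/2+\delta^\top\alpha}\mathcal Ff$. By (2), it therefore equals $\kappa e^{-v/2}e^{-i\ell^\top u}f(u)$.

Take $b\notin\operatorname{span}(A)$, $V_1=b^\top X+\zeta$, $\mu_1=\cos$ and $Y_1\in\{-1,1\}$. Then
$$G_1(x)=f(A^\top x)\,\mu_1'(b'^\top x),\qquad b'=b-A\ell,\qquad\mu_1'(t)=e^{-v/2}\operatorname{Re}(\kappa e^{it}).$$
The model with no missing covariates, PS $f(A^\top x)$ and OR $\mu_1'(b'^\top x)$ has the same $F_1$ and $G_1$. In both models, let $Y_0\in\{-1,1\}$ have conditional mean $\cos(b^\top X)$. The observed laws then coincide. The two values of $e^{v/2}E(Y_1)$ are
$$e^{-b^\top\Sigma b/2}\quad\text{and}\quad\operatorname{Re}(\kappa)\,e^{-b'^\top\Sigma b'/2}.$$
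Since $A\ell\ne0$, they agree on at most a hyperplane of vectors $b$. Choose $b$ outside it. ∎

### A.3. Proof of Theorem 2 and of (9)

Consider $R\in\{1,D,DY\}$ and vectors $v,w$ with a common support of size $s$ and $v^\top\Sigma v=w^\top\Sigma w=1$. The sample means of $Rv^\top X$ and $R(v^\top X)(w^\top X)$ converge to their expectations uniformly. This follows from Bernstein's inequality and a $1/4$-net of size $9^s$ on each of the $\binom ps$ supports, since $s\log(3p/s)=o(n)$.

In particular, $\Gamma^\top\Sigma\Gamma=I+o_p(1)$ uniformly over feasible $\Gamma$. Let $\mathbf R=\operatorname{cov}(\Gamma^\top X,Z^0)$, with first $r$ rows $\mathbf R_1$. Since $E(R\mid X)$ depends only on $Z^0$, normality gives, uniformly in $\Gamma$,
$$\widetilde Q(\Gamma;R)=\|\mathbf Rm_R\|^2+\|\mathbf RK_R\mathbf R^\top\|^2+o_p(1)\le\operatorname{tr}(\mathbf R^\top\mathbf R\,\Xi_R)+o_p(1).$$
The same holds for $\Gamma_1$ and $\mathbf R_1$. The coefficient matrix of $Z^0$, after empirical standardization, is feasible and attains $\operatorname{tr}(\Xi_D+\Xi_{DY})+o_p(1)$. Hence at $\widehat\Gamma$,
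$$\operatorname{tr}\{(I-\mathbf R_1^\top\mathbf R_1)\Xi_D\}+\operatorname{tr}\{(I-\mathbf R^\top\mathbf R)\Xi_{DY}\}\le o_p(1).$$

For a contraction $\mathbf R$ we have $\mathbf R_1^\top\mathbf R_1\preceq\mathbf R^\top\mathbf R\preceq I$, so both terms are nonnegative. If both vanish, then $\mathbf R$ is orthogonal because $\Xi_D+\Xi_{DY}\succ0$. Its leading block is also orthogonal, because $\Xi_D$ is supported on that block and is positive definite there. So $\mathbf R$ is block diagonal. By compactness, $\mathbf R$ approaches the set of such matrices in probability. Finally, $E(\|Z-\mathbf RZ^0\|^2\mid\widehat\Gamma)=\operatorname{tr}(\widehat\Gamma^\top\Sigma\widehat\Gamma-\mathbf R\mathbf R^\top)=o_p(1)$. ∎

*Proof of (9).* Here (A6) holds exactly when some $0\prec M\prec2S^0$ has $M_{12}=-C$ and $M_{22}<1$; for sufficiency, take $P$ proportional to $S^0-M/2$. Write $S^0=(a,b)^\top(a,b)$ with unit vectors $a,b\in\mathbb R^2$. Write $M=(a,b)^\top(I+N)(a,b)$, where $N$ is symmetric with operator norm below one. Then $v=Nb$ ranges over the open unit disc. The two conditions become $\operatorname{cov}(U,V)=-a^\top v$ and $b^\top v<0$, which gives (9). ∎

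### A.4. Proof of Theorem 3

We condition on Step 1. By Theorem 2 and a subsequence argument, it suffices to treat deterministic projections $Z_n$ with $E\|Z_n-Z^0\|^2\to0$. Here we use that $OZ^0$ is another valid choice of $Z^0$ and that $\Theta$ is invariant under this change.

By (A3), the normalization in Step 2 is possible for large $n$. The true parameters satisfy $S_n\to I$ and $\vartheta_n\to\vartheta_0=(0,L_0,\mathbf c_0)$. By (A6), $\vartheta_0$ is interior to $\Theta$ when $\epsilon$ is small.

The objective (7) is a barrier with negative definite Hessian on a bounded convex set. The linear constraints (5) have full rank because $(\mathbf a,\mathbf b)$ is invertible. By the implicit function theorem, $(M,P)$ is a smooth function of $\omega=(\vartheta,S)$ near $\Theta\times\{I\}$.

Let $\Psi_n(\vartheta)$ be (8) computed from the population functions $F_M,G_M$, with $M=M(\vartheta,S_n)$.

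**Lemma 3.** *There is $c_1>0$ such that $\|\Psi_n(\vartheta)\|\ge c_1\|\vartheta-\vartheta_n\|$ for all $\vartheta\in\Theta$ and all large $n$.*

*Proof.* By (4) and (6), $\Psi_n(\vartheta_n)=0$. The functions $F_M,G_M$ are normal convolutions of functions bounded by one. They are therefore real analytic in $x$, and each of their derivatives in $(x,M)$ is bounded uniformly in $n$ for the relevant $M$. By (4) and Scheffé's lemma, they converge pointwise to their counterparts for $Z^0$. Hence $\Psi_n\to\Psi_\infty$ in $C^1$ near $\Theta$. By compactness and the mean value inequality, it suffices to show that $\Psi_\infty$ vanishes only at $\vartheta_0$ and has an injective derivative there.

Let $\mathbf a_0,\mathbf b_0$ be the true coefficients for $Z^0$. Put $f_M=E\pi(\cdot+\xi_M)$ and $g_M=E\mu(\cdot+\zeta_M)$. Both are minimal by Lemma 1.

*Uniqueness.* If $\Psi_\infty(\vartheta)$ vanishes on $\mathbb B$, it vanishes on $\mathbb R^d$ by analyticity. Its first component is $-J\nabla f_M$, so $J=0$ and $\mathbf a=\mathbf a_0$. Its second component shows that $G_M/F_M$ is a bounded function of $\mathbf b^\top x$. Thus $(F_M,G_M)$ has a representation with coefficients $(\mathbf a_0,\mathbf b)$ and no hidden part. Compare it with (4) using Lemma 2. We find that $g_M(\mathbf b_0^\top x)$ is a function of $\mathbf b^\top x$, and that
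$$(\mathbf c_0+\mathbf a_0^\top M\mathbf b_0)\nabla g_M=0.$$
Minimality gives $L=L_0$, and then $\mathbf c=\mathbf c_0$ by (5).

*Injectivity.* Suppose that the derivative at $\vartheta_0$ vanishes in a direction $(\dot J,\dot L,\dot{\mathbf c})$. Again it vanishes for all $x$. The first component gives $\dot J=0$. Put $\Delta=\mathbf a_0^\top\dot M\mathbf b_0$, $u=\mathbf a_0^\top x$ and $v=\mathbf b_0^\top x$. At $\vartheta_0$ we have $G_M=f_M(u)g_M(v)$. The heat equation $\dot G_M=\frac12\operatorname{tr}(\dot M\nabla^2G_M)$, and its analogue for $F_M$, show that the derivative of $G_M/F_M$ is
$$\dot g_M(v)+\nabla\log f_M(u)^\top\Delta\,\nabla g_M(v).$$
Since $(I,-L_0)\mathbf b_0=0$ and $(I,-L_0)\mathbf a_0=I$, the second component gives
$$\{\nabla^2\log f_M(u)\,\Delta-\dot L\}\nabla g_M(v)=0\quad\text{for all }u,v.$$
By minimality of $g_M$, the matrix in braces is zero. So $\log f_M$ is a polynomial of degree at most two along any line parallel to a column of $\Delta$. It is bounded by (A5)(ii), and hence constant along such lines. Minimality of $f_M$ gives $\Delta=0$, so $\dot L=0$. Differentiating (5) gives $\dot{\mathbf c}=0$. ∎

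*Moment bounds.* Let $\mathcal H=W^{d+2,2}(\mathbb B)\times L^2(\phi_I)$. The first factor is a Sobolev space that embeds in $C^1(\mathbb B)$. Regard $k_\omega(x)=\phi_M(Z-x)/\phi_S(Z)$ as the element $(k_\omega|_{\mathbb B},\,k_\omega(P^{1/2}\cdot))$ of $\mathcal H$. Put
$$T_\omega=(Dk_\omega,DYk_\omega)\in\mathcal H^2,\qquad N_\omega=ET_\omega,\qquad\widehat N_\omega=\mathbb P_nT_\omega .$$
The integral $\int\phi_M(Z-x)^2\phi_P(x)\,dx$ is proportional to $\phi_{M/2+P}(Z)$. On $\mathbb B$, we have $\phi_M(Z-x)^2\lesssim\phi_{M/2}(Z)e^{O(\|Z\|)}$. Differentiation in $x$ or $\omega$ adds only polynomial factors. Now $M/2\prec M/2+P\prec I$ on the compact set $\Theta\times\{I\}$. So there is $c_2>0$ such that, on a small neighborhood of that set and for each fixed order $m$,
$$\sup_\omega\|\partial_\omega^mT_\omega\|\lesssim\mathcal E(Z):=\exp\{(1-c_2)\|Z\|^2/4\}.\tag{A.3}$$
Since $S_n\to I$, $\mathcal E(Z_n)$ has a bounded moment of some order above two. Apply the variance formula for Hilbert-valued means to each derivative, and then the Sobolev embedding in $\omega$. This gives
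$$\sup_\omega\|\partial^m_\omega(\widehat N_\omega-N_\omega)\|=O_p(n^{-1/2}),\qquad m\le2.\tag{A.4}$$
Also $\widehat S-S_n=O_p(n^{-1/2})$.

*Expansion.* Expression (8) has the form $\varrho(\vartheta,\widehat N_\omega)$, where $\varrho$ is a continuous polynomial map into $L^2(\mathbb B)$. Hence $\widehat\Psi-\Psi_n=O_p(n^{-1/2})$ uniformly on $\Theta$. Lemma 3 gives $\widehat\vartheta-\vartheta_n=O_p(n^{-1/2})$, so $\widehat\vartheta$ is interior with probability tending to one.

From now on, unmarked quantities are evaluated at $\omega_n=(\vartheta_n,S_n)$. Let $\Psi_\vartheta,\Psi_S$ be the derivatives of $\omega\mapsto\varrho(\vartheta,N_\omega)$, let $N_\vartheta,N_S$ be those of $N_\omega$, and let $\varrho_N$ be the derivative of $\varrho$ in its second argument. By Lemma 3, $\Psi_\vartheta^*\Psi_\vartheta\succeq c_1^2I$. Expanding the first-order condition and using (A.4) gives $\widehat\vartheta-\vartheta_n=\mathbb P_n\iota+O_p(n^{-1})$, where
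$$\iota=-(\Psi_\vartheta^*\Psi_\vartheta)^{-1}\Psi_\vartheta^*\{\varrho_N(T-N)+\Psi_S(ZZ^\top-S_n)\}.$$

For numbers $F\ge\eta$ and $|G|\le1$, and any $\widehat F,\widehat G$,
$$\Big|\frac{\widehat G}{\max(\widehat F,\eta/2)}-\frac GF-\frac{\widehat G-G}{F}+\frac{G(\widehat F-F)}{F^2}\Big|\lesssim(\widehat F-F)^2+(\widehat G-G)^2 .$$
Define the bounded functional $\mathcal I(h_1,h_2)=\int(h_2/F_M-h_1G_M/F_M^2)\,\phi_I$, using the $L^2(\phi_I)$ components throughout. Integrating the last inequality and using (6) yields $\widehat\theta-\theta=\mathbb P_n\varphi+O_p(n^{-1})$, where
$$\varphi=\mathcal I\{T-N+N_\vartheta\,\iota+N_S(ZZ^\top-S_n)\}.\tag{A.5}$$

*Normality.* Restore the arm subscript. Each $\varphi_j$ is centered and is bounded by a multiple of $\mathcal E$. It has the form $D_jYw_j(X)$ plus a function of $(X,D)$.

By linearity, $E(D_jw_j)$ is obtained from (A.5) by replacing $T-N$ with $(0,F_M)$ and $ZZ^\top-S_n$ with zero, also inside $\iota$. By (8), $\varrho_N(0,F_M)=0$, while $\mathcal I(0,F_M)=1$. Hence $E(D_jw_j)=1$ and $E(D_jw_j^2)\ge1$. Conditioning on $(X^*,D)$ and using (A5)(ii) gives $\sigma_n^2\ge2\eta$. Lyapunov's theorem now shows that $\sqrt n(\widehat\tau-\tau)/\sigma_n\to N(0,1)$.

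*Variance estimation.* Form $\widehat\varphi_j$ by replacing $\omega_n$ with $(\widehat\vartheta,\widehat S)$, $N$ with $\widehat N$, and $F_M$ in the denominators of $\mathcal I$ with $\max(\widehat F,\eta/2)$. Put $\widehat\sigma_n^2=\mathbb P_n(\widehat\varphi_1-\widehat\varphi_0)^2$. By (A.4), every operator in (A.5) is estimated consistently in norm. With (A.3), this gives $|\widehat\varphi_j-\varphi_j|\le o_p(1)\,\mathcal E$. The law of large numbers for uniformly integrable arrays gives $\widehat\sigma_n^2-\sigma_n^2=o_p(1)$. ∎

### A.5. Proof of Theorem 4

(i) In the notation of (A6), take $P=S^0/2$, $M_{22}=S^0_{22}/2$, $M_{12}=-C$, and $M_{11}$ a large multiple of $I$. This shows that (7) is feasible at the truth for large $\lambda$. The reduction to deterministic $Z_n$ and Lemma 3 used (A6) only for this feasibility, so both remain valid.

On the retained observations, $1/\phi_{S_n}(Z)\lesssim n^{1/4}$ and $\phi_{S_n}(Z)/\phi_{\widehat S}(Z)=1+O_p(n^{-1/2}\log n)$. The error in $(\widehat F,\widehat G)$, measured in $\mathcal H^2$ and uniformly in $\vartheta$, has four parts.

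- Replacing $\phi_{\widehat S}$ by $\phi_{S_n}$ costs $O_p(n^{-1/4}\log n)$.
- The sampling error is then $O_p(n^{-1/4})$, by the argument for (A.4).
- The truncation bias is $O(n^{-c_3})$ for some $c_3>0$, by normal tail bounds, since $M$ and $P$ range over compact sets of positive definite matrices.
- Replacing $\widehat S$ by $S_n$ in $(M,P)$ changes the population functions by $O_p(n^{-1/2})$.

The total is $O_p(n^{-\gamma})$ for some $\gamma>0$. Lemma 3 transfers this rate to $\widehat\vartheta-\vartheta_n$. The population functions are Lipschitz in $\vartheta$, so (6) and the ratio inequality in Section A.4 transfer it to $\widehat\theta-\theta$.

(ii) Let $m=\lceil(\log n)/3001\rceil$ and $w=\sqrt{3000m}$. Define
$$b(u)=\frac{\cos(4u/w)}{\cosh4},\qquad Q=\sum_{k=m}^{2m-1}\binom{2m-1}{k}b^k(1-b)^{2m-1-k},\qquad f=\frac{1-Q}2 .$$
The nonconstant trigonometric polynomial $Q$ has frequencies at most $8m/w$ in absolute value. With $b_0=1/\cosh4$, the absolute values of its coefficients sum to at most $\{4b_0(1+b_0)\}^m\le0.16^m$. Undoing a standard normal convolution multiplies each coefficient by at most $e^{32m^2/w^2}\le1.02^m$.

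Hence $f=E\pi(\cdot+H)$ for a nonconstant real trigonometric polynomial $\pi$ with values in $[1/4,3/4]$. It satisfies (A4): by Lemma 1(b), equation (2) would make a bounded nonempty spectrum invariant under a nonzero shift.

For real $u$, we have $b(u+iw)=\cos(4u/w)-i\tanh(4)\sin(4u/w)$. At such points $|b|\le1$ and $|1-b|\le\min(2,4|u|/w)$. Since $1-Q$ is the sum of the binomial terms with $k<m$, it follows that $|1-Q(u+iw)|\le(32|u|/w)^m$. Using $EX_1^{2m}\le m^m$,
$$E|f(X_1+iw)|^2\le\tfrac14(1024/3000)^m\le\tfrac14e^{-m}.$$

Consider the two models with this $\pi$, with $Y_j\in\{-1,1\}$, and with $\mu_0=\frac12\sin$ and $\mu_1(v)=\pm\frac12\cos(wv/60)$. Their observed laws differ only through the sign of
$$G_1(x)=\pm\tfrac12e^{-w^2/2}\operatorname{Re}\{e^{iwx_2/60}f(x_1+iw)\}.$$
We have $EG_1^2\le e^{-3001m}/16\le1/(16n)$. Also $\Pr(D=1,Y=y\mid X)=(F_1+yG_1)/2\ge1/16$. The chi-square divergence for one observation is therefore at most $32\,EG_1^2\le2/n$, and the Kullback–Leibler divergence for the sample is at most 2. By Tsybakov (2009, Theorem 2.2), every test between the two models has maximal error probability at least $e^{-2}/4>0.03$.

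The two ATEs differ by $e^{-(3000+5/6)m/2}$, which is of order $n^{-1/2+1/36012}$. The assertion follows for any $\gamma'\in(0,1/36012)$. ∎

## References

Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies*, 65, 497–517.

Carroll, R. J. and Li, K. C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. *Journal of the American Statistical Association*, 87, 1040–1050.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

D'Amour, A. and Franks, A. (2021). Deconfounding scores: feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

Escanciano, J. C., Jacho-Chávez, D. and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics*, 7, 561–589.

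Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica*, 47, 153–161.

Honoré, B. E. and Hu, L. (2020). Selection without exclusion. *Econometrica*, 88, 1007–1029.

Kim, D. and Lee, Y. J. (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. *Biometrika*, 109, 265–272.

Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. *Annals of Statistics*, 35, 2143–2172.

Li, K. C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association*, 87, 1025–1039.

Ma, S., Zhu, L., Zhang, Z., Tsai, C.-L. and Carroll, R. J. (2019). A robust and efficient approach to causal inference based on sparse sufficient dimension reduction. *Annals of Statistics*, 47, 1505–1535.

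Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70, 41–55.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108, 177–186.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
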